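# Supervisory Control of Bi-Fuzzy Discrete Event Systems with Nonconvex Degrees or Range Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract**—The controllability theorem of Deng and Qiu tells whether one given behavior of a bi-fuzzy discrete event system can be achieved, provided that all type-2 degrees are normal and convex. We strengthen it in two directions. First, we give a necessary and sufficient condition for arbitrary degrees. For upper semicontinuous degrees we determine exactly when the original condition remains sufficient. Second, we consider nonblocking control between a lower and an upper bound, both given by finite bi-fuzzy automata. For normal convex degrees, a finite iteration characterizes the existence of a supervisor that uses finitely many degrees. If the degrees of the plant and the upper bound are also right-closed, the iteration covers all supervisors with normal convex values and yields a maximally permissive one. Every normal convex degree that is not right-closed gives an instance with no maximal solution. The range problem is EXPTIME-complete for right-closed, piecewise linear, normal convex degrees, and also for arbitrary degrees on finite domains with finite-valued supervisors. Hardness holds with two crisp states per automaton.

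**Index Terms**—Bi-fuzzy discrete event systems, type-2 fuzzy sets, controllability, nonblocking supervisors, computational complexity.

## I. Introduction

Discrete event systems (DESs) are controlled by a supervisor that observes events and disables some of them [2]. Lin and Ying [3] introduced fuzzy DESs (FDESs), in which states and transitions carry degrees. Qiu [4] and Cao and Ying [5] proved controllability theorems for FDESs. Cao and Ying also solved the prefix-closed problem with a lower and an upper bound, and Schmidt and Boutalis [6] computed supremal controllable fuzzy sublanguages. In these works a degree is a number.

Deng and Qiu [1] introduced bi-fuzzy DESs (BFDESs), in which a degree is itself a fuzzy subset of $[0,1]$. Their main theorem states that a specification $K\subseteq L_G$ with $K(\epsilon)=\top$ is achievable, in the sense $L_{S/G}=pr(K)$, if and only if

$$pr(K)(s)\sqcap\Sigma_{uc}(\sigma)\sqcap L_G(s\sigma)\sqsubseteq pr(K)(s\sigma)\quad\text{for all }s,\sigma. \tag{1}$$

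They also prove a nonblocking version. Both theorems assume normal convex degrees, and both concern one exactly prescribed behavior.

Neither restriction is a formality. Nonconvex degrees arise when experts disagree, and they do not satisfy the lattice laws used in [1]. Normal convex degrees do form a distributive lattice, but it can be infinite and its meet need not distribute over infinite joins [8]. The usual construction of a best supervisor as the union of all solutions can therefore fail.

Our contributions are as follows.

1. Section IV-A gives a controllability theorem with no assumption on the degrees. For upper semicontinuous degrees, it identifies the case in which (1) is still sufficient.
2. Section IV-B gives a nonblocking theorem for ranges specified by automata. It covers all normal convex degrees, on finite or infinite domains, and finite-valued supervisors.
3. Section IV-C shows that right-closedness is exactly the condition on the degrees that guarantees a maximally permissive supervisor. In particular, the supremal controllable sublanguage asserted in [1, Proposition 6] need not exist.
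4. Sections IV-D and V prove EXPTIME-completeness for finite domains and for right-closed piecewise linear normal convex degrees. Two crisp states suffice for hardness, whereas type-1 and interval degrees give polynomial time for any fixed number of states.

Several tools come from earlier work. The algebra of degrees is due to Mizumoto and Tanaka [7] and to Harding, Walker and Walker [8], [9]. Theorem 1 uses Sanchez's method of the greatest candidate solution [10]. Our iteration is a lattice-valued form of that of Wonham and Ramadge [11]. Finite convergence of monotone iterations in Heyting algebras is known from [12], [13]; we prove the bound needed here directly. Decomposition into crisp cuts is standard for lattice automata [14], and the encoding of alternating machines by Boolean variables is standard in planning [16].

Section II collects the preliminaries, Section III states the model, and Section VI concludes.

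## II. Preliminaries

Fix a closed set $J\subseteq[0,1]$ containing $0$ and $1$. Limits and continuity are relative to $J$.

**Definition 1.** A *degree* is any function $f:J\to[0,1]$. It is *normal* if it has a *peak*, that is, a point where $f=1$. It is *convex* if $f(y)\ge\min(f(x),f(z))$ whenever $x\le y\le z$. The set of normal convex degrees is $\mathcal N$.

The symbols $\wedge,\vee,\le$ are pointwise. Let $\delta_x$ be the indicator of $\{x\}$, and put $\top=\delta_1$ and $\bot=\delta_0$. Put $f^R(x)=\sup_{y\ge x}f(y)$ and $f^L(x)=\sup_{y\le x}f(y)$. The meet and join obtained from the extension principle are [7], [9]

$$f\sqcap g=(f\vee g)\wedge f^R\wedge g^R,\qquad f\sqcup g=(f\vee g)\wedge f^L\wedge g^L. \tag{2}$$

Both operations are associative, commutative and idempotent, and $\top$ is the identity of $\sqcap$. Moreover, $(f\sqcap g)^R=f^R\wedge g^R$, and $(f\sqcup g)^R=f^R\vee g^R$ for normal $f,g$. As in [1], $f\sqsubseteq g$ means $f\sqcap g=f$.

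Call $x$ a *hole* of $f$ if $f(x)<f^R(x)$. Let $f^\natural$ equal $f$ at the holes and $1$ elsewhere.

**Proposition 1.** $f\sqsubseteq g$ if and only if $f^R\le g^R$ and $g\le f^\natural$.

*Proof.* If $f\sqcap g=f$, then $f^R\le g^R$. Given this inequality, (2) turns $f\sqcap g=f$ into $g\wedge f^R\le f$, which says $g\le f^\natural$. ∎

For $f\in\mathcal N$, let $\check f$ equal $2-f$ to the left of a peak and $f$ from that peak on. This does not depend on the choice of peak. The following representation is the one used in [8].

**Proposition 2.** The map $f\mapsto\check f$ is a bijection from $\mathcal N$ onto the nonincreasing functions $J\to[0,2]$ that take the value $1$. It sends $\sqcap,\sqcup$ to $\wedge,\vee$. Hence $\mathcal N$ is a bounded distributive lattice.

*Proof.* The inverse is $F\mapsto\min(F,2-F)$. Let $f,g$ have peaks $p\le p'$. By (2), $f\sqcap g$ equals $f\vee g$ up to $p$, equals $f$ between $p$ and $p'$, and equals $f\wedge g$ from $p'$ on. So it corresponds to $\check f\wedge\check g$. The join is symmetric. ∎

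We use the standard fact that a finitely generated distributive lattice is finite.

## III. Bi-Fuzzy Discrete Event Systems

We take the model of [1], but allow arbitrary degrees. The event set $\Sigma$ is finite and nonempty. A *language* maps $\Sigma^*$ to degrees. The operations $\cap$ and $\subseteq$ on languages are defined stringwise by $\sqcap$ and $\sqsubseteq$.

**Definition 2.** A *bi-fuzzy automaton* $G$ has finitely many crisp states, an initial row vector of degrees, a matrix of degrees for each event, and a marking vector. The *bi-fuzzy state* after $s$ is obtained by multiplying the initial vector by the matrices of $s$, from left to right, with $\sqcup$ as sum and $\sqcap$ as product.

For $s\ne\epsilon$, $L_G(s)$ is the join of the entries of this state, and $L_{G,m}(s)$ is its product with the marking vector. Both languages equal $\top$ at $\epsilon$.

Each event has an uncontrollability degree $\Sigma_{uc}(\sigma)$. Write $u(s,\sigma)=\Sigma_{uc}(\sigma)\sqcap L_G(s\sigma)$.

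**Definition 3.** A *supervisor* assigns a degree $S(s)(\sigma)$ to every string and event. It is *admissible* if $u(s,\sigma)\sqsubseteq S(s)(\sigma)$ always holds. It is *finite-valued* if it uses finitely many degrees, as every finite-memory supervisor does. Its closed loop is given by $L_{S/G}(\epsilon)=\top$ and

$$L_{S/G}(s\sigma)=L_{S/G}(s)\sqcap L_G(s\sigma)\sqcap S(s)(\sigma),\qquad L_{S/G,m}=L_{S/G}\cap L_{G,m}.$$

It is *nonblocking* if $L_{S/G}=pr(L_{S/G,m})$, where $pr(K)(s)=\bigsqcup_tK(st)$.

The last join is a finite join when $K$ has finitely many values. It is the least upper bound in $\mathcal N$ when $K$ is $\mathcal N$-valued. We use it only in these two cases. Our formula for $L_{S/G,m}$ is the one used in the proof of [1, Theorem 2]; equation (22) there has a misprint.

**Definition 4.** An instance of the *range problem* consists of a plant $G$, the degrees $\Sigma_{uc}$, and bi-fuzzy automata $A$ and $B$. A *solution* is an admissible nonblocking supervisor with

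$$L_{A,m}\subseteq L_{S/G,m}\subseteq L_{B,m}.$$

We consider two settings.

- **(N)** $J$ is arbitrary, and all input degrees and supervisor values lie in $\mathcal N$.
- **(F)** $J$ is finite, degrees are arbitrary, and supervisors are finite-valued.

The case $A=B$ is the nonblocking problem of [1] for a specification given by an automaton. The *trivial* lower bound is $\top$ at $\epsilon$ and $\bot$ elsewhere. As in [1], an automaton $V$ *realizes* $S$ if $L_{S/G}=L_G\cap L_V$.

The next statement rephrases [1, Theorem 1].

**Proposition 3.** In setting (N), a language $L:\Sigma^*\to\mathcal N$ is the closed loop of an admissible supervisor if and only if $L(\epsilon)=\top$ and

$$L(s)\sqcap u(s,\sigma)\sqsubseteq L(s\sigma)\sqsubseteq L(s)\sqcap L_G(s\sigma)\quad\text{for all }s,\sigma. \tag{3}$$

*Proof.* Necessity follows from Definition 3. For sufficiency take $S(s)(\sigma)=L(s\sigma)\sqcup\Sigma_{uc}(\sigma)$ and use distributivity. ∎

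## IV. Supervisory Control of Bi-Fuzzy DESs

### A. Controllability Theorem for Arbitrary Degrees

Let $P$ be a target language; in [1], $P=pr(K)$. For a string $s$ and an event $\sigma$, put

$$a=P(s)\sqcap L_G(s\sigma),\qquad k=P(s\sigma),\qquad u=u(s,\sigma).$$

Condition (1) then reads $a\sqcap u\sqsubseteq k$. With $\inf\emptyset=1$, define

$$\rho(x)=\inf\{k^R(y):y\le x,\ k^R(y)<a^R(y)\},\qquad z=u^\natural\wedge k^\natural\wedge\rho .$$

**Theorem 1.** Let all degrees be arbitrary, and let $P(\epsilon)=\top$. There is an admissible supervisor with $L_{S/G}=P$ if and only if, for all $s$ and $\sigma$,

$$\text{(C1) } k\sqsubseteq a,\qquad \text{(C2) } k\le a\vee u^\natural,\qquad \text{(C3) } k\vee u\le z^R .$$

In that case $S(s)(\sigma)=z$ is such a supervisor.

*Proof.* By induction on strings, $S$ is as required exactly when each value $v=S(s)(\sigma)$ satisfies $u\sqsubseteq v$ and $a\sqcap v=k$.

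For necessity, let $v$ be such a value. Then $k\sqsubseteq a$ and $k\sqsubseteq v$. Proposition 1 gives $v\le u^\natural\wedge k^\natural$ and $k\vee u\le v^R$.

Also $a^R\wedge v^R=k^R$. So if $y\le x$ and $k^R(y)<a^R(y)$, then $v(x)\le v^R(y)=k^R(y)$. Hence $v\le z$, and (C3) follows. By (2), $k\le a\vee v\le a\vee u^\natural$, which is (C2).

For sufficiency, (C3) and Proposition 1 give $u\sqsubseteq z$ and $k\sqsubseteq z$. Together with (C1), this gives $a^R\wedge z^R\ge k^R$. If $a^R(y)>k^R(y)$, then $z^R(y)\le\rho(y)\le k^R(y)$, because $\rho$ is nonincreasing. Thus $a^R\wedge z^R=k^R$, and

$$a\sqcap z=(a\vee z)\wedge k^R .$$

The right side is at most $k$, since $a,z\le k^\natural$. It is at least $k$, since $k\le k^\natural\wedge\rho$ and (C2) imply $k\le a\vee z$. ∎

The definition of nonblocking immediately gives the following.

**Corollary 1.** Let $P=pr(K)$ be defined. An admissible nonblocking supervisor with $L_{S/G,m}=K$ exists if and only if $P(\epsilon)=\top$, $P$ satisfies (C1)–(C3), and $K=P\cap L_{G,m}$.

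Condition (1) is always necessary, since $a\sqcap u\sqsubseteq a\sqcap v=k$. Under the hypotheses of [1] it is also sufficient, so Theorem 1 then reduces to the theorem of [1]. For upper semicontinuous (usc) degrees, which include all degrees on a finite $J$, we can say exactly how far (1) reaches.

**Theorem 2.** For a usc degree $u$, the following are equivalent.

1. (C2) and (C3) hold for every degree $a$ and every usc degree $k$ with $a\sqcap u\sqsubseteq k\sqsubseteq a$.
2. $u^R(x)=1$ at every hole $x$ of $u$.

*Proof.* Assume 2), and let $a\sqcap u\sqsubseteq k\sqsubseteq a$. By Proposition 1 and (2),

$$a^R\wedge u^R\le k^R\le a^R,\qquad k\wedge a^R\wedge u^R\le a\vee u. \tag{4}$$

At a hole of $u$ we have $u^R=1$, so (4) gives $k\le a\vee u=a\vee u^\natural$ there. Elsewhere $u^\natural=1$. This proves (C2).

For (C3), fix $y$ with $\beta=(k\vee u)(y)>0$. By upper semicontinuity, there is a largest $x\ge y$ with $(k\vee u)(x)\ge\beta$. No point $w\ge x$ is a hole of $u$, for otherwise $u$ would have a peak to the right of $w$. Choose $x'\ge x$ with $k(x')=k^R(x)$. Then $u^\natural(x')=k^\natural(x')=1$.

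Suppose $\rho(x')<\beta$. Then some $w\le x'$ has $k^R(w)<\min(a^R(w),\beta)$. Since $k^R$ is constant on $[x,x']$, we may assume $w\le x$. Then $k(x)<\beta$, so $u^R(w)\ge u(x)\ge\beta$. This contradicts the first inequality of (4) at $w$. Hence $z^R(y)\ge z(x')\ge\beta$.

Conversely, let $x$ be a hole with $\alpha=u^R(x)<1$. Put $k=\delta_x\vee\delta_1$ and $a=\alpha\delta_x\vee\delta_1$. Then $k\sqsubseteq a$ by Proposition 1. Also $(a\sqcap u)^R=u^R$ and $k\wedge u^R=a\wedge u^R\le a\sqcap u$, so $a\sqcap u\sqsubseteq k$. But $k(x)=1>\alpha=(a\vee u^\natural)(x)$, so (C2) fails. ∎

Thus, for usc degrees, the target need not be normal or convex. Only the shape of $u$ matters.

**Example 1.** Let $J=\{0,\frac12,1\}$, and write degrees as triples. The plant has one state and all its degrees are $\top$. Let $\Sigma_{uc}(\sigma_1)=\bot$ and $\Sigma_{uc}(\sigma_2)=(1,0,\frac12)$. Define

- $P(s)=\top$ if $\sigma_1$ does not occur in $s$;
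- $P(s)=(0,1,1)$ if some $\sigma_2$ follows a $\sigma_1$ in $s$;
- $P(s)=(0,\frac12,1)$ otherwise.

Then $P$ is $\mathcal N$-valued, $P=pr(P)\subseteq L_G$, and (1) holds. However, (C2) fails for $s=\sigma_1$ and $\sigma=\sigma_2$. One nonconvex degree is enough to invalidate (1) as a criterion.

### B. Nonblocking Controllability Theorem for Ranges

We now work in setting (N). Let $D$ be the finite sublattice generated by $\bot$, $\top$ and the input degrees.

Let $Q$ consist of a node $q_0$ for $\epsilon$ and the triples of bi-fuzzy states of $G,A,B$ reached by nonempty strings. This is a deterministic automaton, and we write $qt$ for the node reached from $q$ by $t$. If the three automata have $n$ crisp states in total, then

$$N:=|Q|\le 1+|D|^n .$$

The values of $L_G$, $L_{G,m}$, $L_{A,m}$, $L_{B,m}$ and $u(\cdot,\sigma)$ at $s$ depend only on $q=q_0s$. Denote them by $g(q)$, $m(q)$, $\ell(q)$, $b(q)$ and $u(q,\sigma)$.

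A *Heyting algebra* is a bounded distributive lattice with an operation $\to$ such that $e\sqsubseteq c\to d$ exactly when $e\sqcap c\sqsubseteq d$. Every finite distributive lattice is one, but $\mathcal N$ need not be. We therefore use the *ideals* of $\mathcal N$, that is, its nonempty downward closed subsets that are closed under $\sqcup$. They form a Heyting algebra, with intersection as meet and

$$I\sqcup I'=\{d:d\sqsubseteq e\sqcup e'\text{ for some }e\in I,\ e'\in I'\},\qquad I\to I'=\{d:d\sqcap e\in I'\text{ for all }e\in I\}.$$

We identify a degree with the principal ideal below it.

Let $H$ be any Heyting algebra containing $D$ as a bounded sublattice. For $W:Q\to H$, let $W[q,t]$ be the meet of $W(qr)$ over all prefixes $r$ of $t$, including $\epsilon$ and $t$. Define

$$W_0(q)=g(q)\sqcap(m(q)\to b(q)),$$

$$W_{i+1}(q)=\mathop{\sqcap}\limits_{\sigma\in\Sigma}\big(u(q,\sigma)\to W_i(q\sigma)\big)\ \sqcap\ \bigsqcup_{|t|<N}\big(m(qt)\sqcap W_i[q,t]\big). \tag{5}$$

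The sequence decreases. Deleting a cycle from a path can only increase its term in the join, so the join also bounds the terms with $|t|\ge N$. Unless another $H$ is named, $W_i$ is computed in the ideals of $\mathcal N$.

**Lemma 1.** In every such $H$, $W_{N+1}=W_N$.

*Proof.* See the Appendix. ∎

**Theorem 3.** In setting (N), the following are equivalent.

1. There is a finite-valued solution.
2. For all $q\in Q$ and $t\in\Sigma^*$,
$$\ell(q)\sqsubseteq m(q)\quad\text{and}\quad \ell(qt)\in W_N(q). \tag{6}$$
3. There is a solution whose decisions depend only on the current node of $Q$, and which is realized by a bi-fuzzy automaton with $N$ crisp states.

*Proof.* Clearly 3) implies 1).

*1) implies 2).* Let $L$ be the closed loop of a finite-valued solution. We show by induction on $i$ that

$$L(s)\in W_i(q_0s)\quad\text{for all }s. \tag{7}$$

Put $q=q_0s$. The case $i=0$ says $L(s)\sqsubseteq g(q)$ and $L(s)\sqcap m(q)\sqsubseteq b(q)$, both of which hold.

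Assume (7) for $i$. By (3), $L(s)\sqcap u(q,\sigma)\sqsubseteq L(s\sigma)\in W_i(q\sigma)$. So $L(s)$ belongs to each implication in (5).

Since $L$ decreases along strings, $L(st)\in W_i[q,t]$. Hence every marked degree $L(st)\sqcap m(qt)$ belongs to the join in (5). By nonblocking, $L(s)$ is the join of these degrees. They take finitely many values, so $L(s)$ belongs to that ideal too. This proves (7).

Finally, $\ell(qt)\sqsubseteq L(st)\sqcap m(qt)\sqsubseteq L(s)$, which gives (6).

*2) implies 3).* We first pass from ideals to a finite lattice. For a finite sublattice $E\supseteq D$ of $\mathcal N$, let $W_i^E$ denote the iteration computed in $E$.

*Claim.* If $d\in W_i(q)$, there is a finite set $Z\subseteq\mathcal N$ such that $d\sqsubseteq W_i^E(q)$ for every finite sublattice $E\supseteq D\cup Z$.

For $i=0$, take $Z=\{d\}$. Now let $d\in W_{i+1}(q)$. Then $d\sqcap u(q,\sigma)\in W_i(q\sigma)$ for every $\sigma$. Also $d\sqsubseteq\bigsqcup_{|t|<N}d_t$ for some degrees $d_t\sqsubseteq m(qt)$ that lie in $W_i(qr)$ for all prefixes $r$ of $t$. Apply the induction hypothesis to these finitely many memberships, and let $Z$ be the union of the resulting sets and $\{d\}$. Formula (5) in $E$ gives $d\sqsubseteq W_{i+1}^E(q)$. This proves the claim.

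Condition (6) consists of finitely many memberships. So there is a single $E$ with $\ell(qt)\sqsubseteq W_N^E(q)$ for all $q,t$. By Lemma 1 applied in $E$, the function $W=W_N^E$ is a fixed point of (5). Put

$$L^*(s)=W[q_0,s],\qquad S^*(s)(\sigma)=W(q_0s\sigma)\sqcup\Sigma_{uc}(\sigma). \tag{8}$$

The supervisor $S^*$ is admissible, and $L^*(\epsilon)=\top$ because $\ell(q_0)=\top$. Let $q=q_0s$. The fixed-point equation gives $W(q)\sqcap u(q,\sigma)\sqsubseteq W(q\sigma)\sqsubseteq g(q\sigma)$. Therefore

$$L^*(s)\sqcap g(q\sigma)\sqcap S^*(s)(\sigma)=L^*(s\sigma)\sqcup\big(L^*(s)\sqcap u(q,\sigma)\big)=L^*(s\sigma).$$

Thus $L_{S^*/G}=L^*$. The upper bound holds because $W\sqsubseteq W_0^E$. The lower bound holds by the choice of $E$ and the first part of (6).

Since $L^*(s)\sqsubseteq W(q)$, the fixed-point equation and distributivity give

$$L^*(s)\sqsubseteq\bigsqcup_{|t|<N}\big(L^*(s)\sqcap W[q,t]\sqcap m(qt)\big)=\bigsqcup_{|t|<N}L_{S^*/G,m}(st).$$

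Every $L_{S^*/G,m}(st)$ lies below $L^*(s)$, so $S^*$ is nonblocking.

Finally, take the automaton with crisp states $Q$, initial degree $\top$ at $q_0$, degree $W(q\sigma)$ on the $\sigma$-transition from $q$ to $q\sigma$, and $\bot$ elsewhere. It generates $L^*$, so it realizes $S^*$. ∎

### C. Maximally Permissive Supervisors

**Definition 5.** A degree $d\in\mathcal N$ is *right-closed* if each level set $\{x:d(x)\ge\alpha\}$, $0<\alpha\le1$, has a largest element. Equivalently, $\check d\wedge1$ is left-continuous.

Right-closed degrees form a sublattice. It contains all usc members of $\mathcal N$, such as triangular, trapezoidal and Gaussian degrees.

**Lemma 2.** If $c\in\mathcal N$ and $d$ is right-closed, then the ideal $c\to d$ is generated by a right-closed degree.

*Proof.* With $\inf\emptyset=2$, put

$$r(x)=\inf\{\check d(y):y\le x,\ \check d(y)<\check c(y)\}. \tag{9}$$

Then $r$ is nonincreasing and $r\ge\check d$. By Proposition 2, $e\sqcap c\sqsubseteq d$ if and only if $\check e\le r$.

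We check that $r\wedge1$ is left-continuous. Let $x$ be a limit of smaller points of $J$, and let $r(x)<\alpha\le1$. Some $y\le x$ has $\check d(y)<\min(\check c(y),\alpha)$. If $y=x$, left-continuity of $\check d\wedge1$ and monotonicity of $\check c$ let us replace $y$ by a smaller point. So $r(y)<\alpha$ for some $y<x$, as required.

Since $r(0)\ge1$, there is therefore a largest $x^*$ with $r(x^*)\ge1$. Replace the value of $r$ at $x^*$ by $1$. The result represents a right-closed degree in $c\to d$. If $\check e\le r$, every peak of $e$ is at most $x^*$, so $\check e(x^*)\le1$. Hence this degree is the greatest element of $c\to d$. ∎

**Theorem 4.** Consider setting (N).

1. Suppose all entries of $G$ and $B$ are right-closed. Then each $W_N(q)$ is a degree, and a solution, finite-valued or not, exists if and only if (6) holds. In that case (8) with $W=W_N$ is a solution whose closed loop contains that of every other solution.
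2. Let $d\in\mathcal N$ not be right-closed. There is an instance with a right-closed plant, and with all entries of $B$ in $\{\bot,\top,d\}$, that has solutions but none with a maximal closed loop.

*Proof.* 1) By Lemma 2 and induction, every $W_i(q)$ is generated by a right-closed degree. The join in (5) is then a principal ideal, so it contains the least upper bound of any family of its members. This was the only place where the proof of (7) used finite-valuedness. Hence (7) and (6) hold for every solution.

Conversely, if (6) holds, the verification of (8) applies to the $\mathcal N$-valued fixed point $W_N$. Applying (7) to all prefixes of $s$ gives $L(s)\sqsubseteq L^*(s)$ for every solution $L$.

2) Choose $x_0$ with $\check d(x_0)<\beta:=\min(1,\check d(x_0^-))$. Let $c$ equal $1$ at $0$, $\beta$ on $(0,x_0]$, and $0$ after $x_0$. Then $c$ is right-closed, and

$$e\sqcap c\sqsubseteq d\iff\check e(x_0)\le\check d(x_0). \tag{10}$$

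Let $G$ be a path of three fully marked states, with a $\sigma$-transition of degree $\top$ followed by a $\tau$-transition of degree $c$. Let $B$ be the same path with $d$ in place of $c$. Put $\Sigma_{uc}(\sigma)=\bot$ and $\Sigma_{uc}(\tau)=\top$, and take the trivial lower bound.

A closed loop is determined by $e=L(\sigma)$ and has $L(\sigma\tau)=e\sqcap c$. It comes from a solution exactly when (10) holds, as it does for $e=\bot$.

Any such $e$ has a peak $p<x_0$. Choose $x\in J$ with $p<x<x_0$. Then $e\sqcup\delta_x$ is strictly greater than $e$ and still satisfies (10). ∎

**Remark 1.** Let $J=[0,1]$ and let $d$ be the indicator of $[0,1)$. Then $c\equiv1$, and $K=L_B$ is a prefix-closed sublanguage of $L_G$. The prefix closure of a greatest controllable sublanguage of $K$ would be a maximal closed loop. So no greatest controllable sublanguage exists, and [1, Proposition 6] needs an additional hypothesis.

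The restriction to finite-valued supervisors in Theorem 3 cannot be dropped either.

**Example 2.** Take $c,d$ from Remark 1. The plant starts in state $0$ and has transitions

$$0\xrightarrow{\tau}1,\qquad 1\xrightarrow{\sigma}1,\qquad 1\xrightarrow{\sigma'}2,\qquad 2\xrightarrow{\tau}3 .$$

The last has degree $c$, and the others have degree $\top$. States $2$ and $3$ are marked, and only $\tau$ is uncontrollable. The automaton $B$ has $d$ in place of $c$, and the lower bound is trivial.

Every solution has $L(\tau)=\top$, while all marked continuations of $\tau$ have degree different from $\top$. A finite join of such degrees is not $\top$, so there is no finite-valued solution. However, enabling $\sigma'$ after $\tau\sigma^j$ with degree $\delta_{j/(j+1)}$, and enabling $\sigma$ and $\tau$ fully, is a solution.

### D. Algorithms for the Range Problem

All numerical data are now rational. A finite $J$ is listed in the input. A *piecewise linear* degree on $[0,1]$ is given by finitely many breakpoints, its values there, and an affine function on each open interval between them. Jumps are allowed.

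**Theorem 5.** The range problem can be decided, and a finite-memory solution constructed when a solution exists, in exponential time in each of the following cases:

- (a) setting (F);
- (b) setting (N) with $J$ finite;
- (c) setting (N) with $J=[0,1]$ and right-closed piecewise linear input degrees.

In cases (b) and (c), the solution is maximally permissive, and the time is polynomial in $N$ and the input length.

*Proof.* See the Appendix. ∎

## V. BFDESs vs. FDESs: The Cost of Synthesis

Suppose all input degrees are crisp numbers $\delta_x$, as in an FDES, or indicators of closed intervals. Then every element of $D$ is an interval whose endpoints occur in the input or equal $0$ or $1$. So $|D|$ is at most quadratic, and Theorem 5 gives polynomial time for every fixed number of crisp states. General type-2 degrees behave differently.

**Theorem 6.** The range problem is EXPTIME-complete in each case of Theorem 5. Hardness holds when $G$ and $B$ have two crisp states each, the lower bound is trivial, and all input degrees are usc members of $\mathcal N$.

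Moreover, there are solvable instances of this form, with $O(n)$ events and $|J|=O(n)$, in which every automaton over $\mathcal N$ that realizes a solution has more than $2^n$ crisp states.

*Proof.* Membership is Theorem 5. For hardness, we store many Boolean variables in incomparable parts of the degrees.

*Step 1: degrees and cuts.* Given $h$, take $J=\{0,1/h,\dots,1\}$ or $J=[0,1]$. For $I\subseteq\{1,\dots,h\}$, put $f_I(0)=1$ and

$$f_I(x)=\frac{h-i+[i\in I]}{h}\quad\text{for }x>0,\ i=\lceil hx\rceil,$$

where $[\cdot]$ denotes the truth value. These degrees are nonincreasing and usc, so $\sqcap$ and $\sqcup$ act on them pointwise. Thus $\mathcal B=\{\top\}\cup\{f_I\}_I$ is a sublattice of $\mathcal N$.

For a normal degree $f$, define its *cuts* by

$$\pi_0(f)=[f=\top],\qquad \pi_i(f)=\big[f^R(i/h)\ge(h-i+1)/h\big]\quad(1\le i\le h).$$

Each cut sends $\sqcap,\sqcup$ to conjunction and disjunction. For $i\ge1$ this follows from the identities after (2). For $\pi_0$, use that $\top$ is the identity of $\sqcap$ and absorbs normal degrees under $\sqcup$. Also, if $f(x),f'(y)>0$ with $x,y<1$, then $(f\sqcup f')(\max(x,y))>0$.

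We have $\pi_i(f_I)=[i\in I]$ for $i\geq 1$. So an automaton over $\mathcal B$ is the same as a family of crisp nondeterministic automata, its cuts $0,\dots,h$, in which cut $0$ is contained in every other cut.

*Step 2: variables and events.* Fix an alternating polynomial-space machine that halts on all branches and accepts an EXPTIME-complete language [15]. Each nonhalting configuration has two successors, numbered $0$ and $1$. Call a configuration *winning* if the machine accepts from it.

For a given input, use one variable for each pair (state, head position) and one for each pair (position, symbol). An *instruction* $t$ specifies a nonhalting state, a head position, a scanned symbol and a successor number $j$. Its precondition consists of the two corresponding variables, together with a variable $ans_j$ if the state is universal.

Its update sets the new (state, position) variable and the variable of the written symbol. It clears all other (state, position) variables and the other symbol variables of the written cell. Repeating an update changes nothing. Accepting configurations also get an *idle* existential instruction that leaves them unchanged. Rejecting configurations have no instruction.

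Add variables $ok_0$, $ok_1$, and $flag_t$ for every $t$. Number all variables $1,\dots,h$. Initially, exactly $ok_0$, $ok_1$ and the variables of the initial configuration are true. The events are as follows.

| Event | Control | Tests | Effect |
|---|---|---|---|
| $check_t$ | $0\to0$ | precondition of $t$ | set $flag_t$; clear the other flags |
| $do_t$ | $0\to0$ | $flag_t$ | apply the update of $t$; set $ok_0,ok_1$; clear $ans_0,ans_1$ |
| $ask$ | $0\to1$ | none | none |
| $e_j$, $j=0,1$ | $1\to0$ | $ok_j$ | set $ans_j$; clear $ans_{1-j}$, $ok_{1-j}$ and all flags |

No event changes a variable that it tests. There is one further event $\omega$. Put $\Sigma_{uc}(e_j)=\top$, and give all other events uncontrollability degree $f_\emptyset$.

*Step 3: the automata.* Both $G$ and $B$ have states $0$ and $1$. In every cut, state $1$ is initial and is the only marked state. Cut $0$ of both automata has exactly the transitions in the Control column.

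For an event with control $c\to c'$, cut $i\ge1$ has these additional transitions:

- in $G$, the transition $c\to1-c'$ if the event tests variable $i$;
- in $B$, the transition $c\to1-c'$ if the event sets $i$;
- in $B$, the transition $1-c\to1-c'$ if the event does not clear $i$.

In cut $i$ of $B$, state $0$ is also initial if variable $i$ is initially true. The event $\omega$ has all four transitions in every cut $i\ge1$ of both automata, and none in cut $0$. The construction takes polynomial time.

Let a string lead to state $c$ in cut $0$. By induction, the following hold for $i\geq1$.

- Cut $i$ of $G$ reaches $\{0,1\}$ if the last event tests $i$, and $\{c\}$ otherwise.
- Cut $i$ of $B$ reaches $\{0,1\}$ if variable $i$ is true, and $\{c\}$ otherwise.

Every testing event ends in control $0$. So the upper bound holds at this string in all cuts exactly when all variables tested by its last event are true.

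*Step 4: a solution implies acceptance.* By Theorem 4, we may take the solution to be finite-valued. Its values are normal: this is assumed in setting (N), and follows from admissibility in setting (F).

Let $L_0=\{s:L_{S/G}(s)=\top\}$. By Steps 1 and 3, this set is prefix-closed and all tests along its strings succeed. It is closed under $e_0$ and $e_1$ at control $1$. By nonblocking, each of its strings extends within $L_0$ to control $1$.

Call a segment $e_j\,w\,ask$, where $w$ consists of check and do events, a *round*. Consider a round of a string in $L_0$. Both $e_0$ and $e_1$ can follow it, so $ok_{1-j}$ has been set again. Hence $w$ contains a do event.

Since $e_j$ clears the flags, each $do_t$ in $w$ is preceded by $check_t$, with only copies of $do_t$ in between. The first copy executes an applicable instruction, and the others change nothing. So the round executes a nonempty sequence of applicable instructions. Only the first of them can be universal, because do events clear the answers. If it is universal, it takes successor $j$.

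Suppose the initial configuration is not winning. Start each round with an $e_j$ such that, if the current configuration is universal, its successor $j$ is not winning. Complete the round within $L_0$. All configurations visited are nonwinning, so no idle instruction occurs. This gives an infinite computation, a contradiction.

*Step 5: acceptance implies a solution.* Let $L_0$ consist of the prefixes of all sequences of rounds $e_j\,check_t\,do_t\,ask$. Here $j$ is arbitrary, and $t$ is an applicable instruction that leads to a winning configuration. Such a $t$ always exists, and all tests succeed. So $L_0$ is controllable, nonblocking and within the upper bound in cut $0$.

For $i\ge1$, let $L_i$ be the closure of $L_0$ under appending $e_0$, $e_1$ and $\omega$ whenever cut $i$ of $G$ permits. It is prefix-closed and controllable, and $\omega$ makes it nonblocking.

Let $X_G$ and $X_B$ be the state sets reached in cut $i$. We claim that $X_G\subseteq X_B$ on $L_i$, and that outside $L_0$ either $X_G=\{0\}$ or $X_G=X_B=\{0,1\}$.

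On $L_0$ this follows from Step 3. After $\omega$ both sets are full. An event $e_j$ that gives a string outside $L_0$ must start from $X_G=X_B=\{0,1\}$. Afterwards both sets contain $0$. If $X_G$ also contains $1$, then $i$ is the variable $ok_j$, which $e_j$ does not clear, so $X_B$ contains $1$ too. This proves the claim, and hence the upper bound in cut $i$.

Let $L(s)\in\mathcal B$ have cuts $[s\in L_i]$, $0\le i\le h$. The cuts are homomorphisms that separate the elements of $\mathcal B$. So $L$ satisfies (3), nonblocking and the upper bound. Proposition 3 gives a finite-valued solution.

*Step 6: supervisor size.* Apply the construction to a deterministic binary counter that uses $O(n)$ cells and accepts after more than $2^n$ steps. Regard its nonhalting states as universal, with two equal successors. There are $O(n)$ variables and events.

Let $V$ realize a solution. Its closed loop has finitely many values, so the analysis of Step 4 applies. Thus $L_0$ contains a string of $2^n$ rounds, each of which executes exactly one non-idle instruction.

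Take a run of cut $0$ of $V$ on this string. If $V$ has at most $2^n$ states, two of the $2^n+1$ round boundaries have the same state. The plant has control $1$ at both. Repeating the intervening block gives strings of $L_0$ with arbitrarily many rounds and no idle instruction. This contradicts the halting of the counter. ∎

## VI. Conclusions

The bi-fuzzy controllability theorem has been extended to arbitrary type-2 degrees, and the scope of the original condition has been determined for usc degrees. For normal convex degrees and bounds given by automata, finite-valued nonblocking range control has been characterized by a finite iteration. Right-closedness is the exact condition on the degrees that guarantees a maximally permissive supervisor. In the three cases of Theorem 5, the problem is EXPTIME-complete with two crisp states per automaton.

We have not solved the range problem for nonconvex degrees on an infinite domain. Nor have we characterized the existence of supervisors with infinitely many values when right-closedness fails.

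## Appendix: Proofs

### 1. Proof of Lemma 1

We use two standard facts about Heyting algebras. Prime filters separate distinct elements. Also, $c\to d$ belongs to a prime filter $p$ exactly when every prime filter $p'\supseteq p$ that contains $c$ contains $d$.

Put $X_i(p)=\{q:W_i(q)\in p\}$. These sets decrease with $i$ and increase with $p$. By (5), $X_{i+1}(p)$ is determined by the sets $X_i(p')$, $p'\supseteq p$, through a rule that does not depend on $i$. We claim that

$$X_{i+1}(p)\ne X_i(p)\ \Longrightarrow\ |Q\setminus X_{i+1}(p)|\ge i+1 .$$

This is clear for $i=0$. For $i\ge1$, the premise forces $X_i(p')\ne X_{i-1}(p')$ for some $p'\supseteq p$. By induction,

$$|Q\setminus X_i(p)|\ge|Q\setminus X_i(p')|\ge i,$$

and $X_{i+1}(p)$ omits at least one more node. This proves the claim.

For $i=N$ the conclusion is impossible. So $X_{N+1}(p)=X_N(p)$ for all $p$, and $W_{N+1}=W_N$. ∎

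### 2. Proof of Theorem 5, cases (b) and (c)

By Theorem 4, it suffices to compute $W_N$ and test (6). The join in (5) is $Y_{N-1}(q)$, where

$$Y_0(q)=W_i(q)\sqcap m(q),\qquad Y_{j+1}(q)=W_i(q)\sqcap\Big(m(q)\sqcup\bigsqcup_\sigma Y_j(q\sigma)\Big).$$

So the number of operations on degrees is polynomial in $N$ and $|\Sigma|$. Every implication has its left argument in $D$.

It remains to show that all degrees involved have descriptions of polynomial length. This also gives the exponential bounds on $|D|$ and $N$. We identify degrees with their representations from Proposition 2.

For finite $J$, formula (9) and the adjustment at $x^*$ introduce no values other than $1$ and $2$. This settles (b).

For (c), define the following sets.

- $\Lambda$ consists of the affine pieces of the input degrees and the constants $0,1,2$.
- $T_0$ consists of $0$, $1$, the input breakpoints, and the crossing points in $[0,1]$ of distinct members of $\Lambda$.
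- $\Gamma$ consists of the values on $T_0$ of the input degrees and of the members of $\Lambda$.
- $\Lambda'$ is $\Lambda$ together with the constants in $\Gamma$.
- $T$ is $T_0$ together with the crossing points in $[0,1]$ of distinct members of $\Lambda'$.

All these sets have polynomial size and bit length. The points of $T$ and the open intervals between consecutive ones are called *cells*. Let $\mathcal C$ be the class of right-closed degrees that agree with a member of $\Lambda'$ on each cell. Its members have descriptions of polynomial length. It contains $D$ and is closed under $\sqcap$ and $\sqcup$.

We show that $c\to d\in\mathcal C$ for $c\in D$ and $d\in\mathcal C$. The set $U=\{x:d(x)<c(x)\}$ is a union of cells. The function $r$ of (9) equals $d$ on $U$. Outside $U$ it equals $2$, or $\inf_Cd$ for the last preceding component $C$ of $U$. So it suffices to prove $\inf_Cd\in\Gamma$.

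Let $x$ be the right endpoint of $C$. The infimum is $d(x)$ or $d(x^-)$. If $x\in T_0$, both lie in $\Gamma$.

Otherwise $c$ agrees with one member of $\Lambda$ near $x$. If $x\in C$, then monotonicity of $d$ and continuity of $c$ give $d<c$ just to the right of $x$, which is impossible. Hence $x\notin U$, and

$$d(x)\ge c(x)\ge d(x^-)\ge d(x).$$

So the piece of $d$ just to the left of $x$ differs from that of $c$ and meets it at $x$. Since $x\notin T_0$, this piece is not in $\Lambda$. It is therefore a constant from $\Gamma$, as required.

Finally, $r-1$ has constant sign on each cell, so $x^*\in T$. The adjustment at $x^*$ stays within $\mathcal C$. All operations can be carried out cell by cell in polynomial time. ∎

### 3. Proof of Theorem 5, case (a)

Let $\Gamma$ contain $0$, $1$ and all membership grades in the input, and put $\mathcal F=\Gamma^J$. This set has exponential size and is closed under $\sqcap$ and $\sqcup$. So $Q$ can be constructed as before and has exponential size.

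Since $J$ is finite, rounding grades down to $\Gamma$ preserves both operations. It also fixes the input degrees. It therefore sends every finite-valued solution to an $\mathcal F$-valued solution.

A *position* is a pair $(q,d)\in Q\times\mathcal F$ with $\ell(q)\sqsubseteq d\sqcap m(q)\sqsubseteq b(q)$. Its *marked degree* is $d\sqcap m(q)$.

A *move* at $(q,d)$ chooses, for each $\sigma$, a degree $v_\sigma\in\mathcal F$ with $u(q,\sigma)\sqsubseteq v_\sigma$. With $d_\sigma=d\sqcap g(q\sigma)\sqcap v_\sigma$, we require that every $(q\sigma,d_\sigma)$ be a position and that

$$d=(d\sqcap m(q))\sqcup\bigsqcup_\sigma d_\sigma . \tag{11}$$

For a set $\Pi$ of positions, a *$\Pi$-tree* is a finite tree labeled in $\Pi$ in which the children of each internal node are given by a move. Its *yield* is the join of the marked degrees of all its nodes.

Start with all positions. Repeatedly delete each $(q,d)$ that is not the root of a $\Pi$-tree of positive depth and yield $d$. We claim that a solution exists exactly when $(q_0,\top)$ survives.

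The closed loop of an $\mathcal F$-valued solution satisfies (11), by nonblocking. At each string, a sufficiently deep finite part of it has the required yield. So none of its positions is ever deleted.

Conversely, choose one such tree for each surviving position. Start with the tree of $(q_0,\top)$, and at each leaf continue with the tree chosen for its label. This defines an admissible finite-memory supervisor that respects both bounds.

Consider the root of one of these trees, with degree $d$. By (11), each later marked degree $e$ satisfies $d\sqcup e=d$. The marked degrees within the tree already have join $d$. So the nonblocking equation holds at every root, and hence at every leaf. It then holds at all other nodes by (11) and induction from the leaves.

For a fixed $\Pi$, the attainable triples $(q,d,\text{yield})$ are computed by saturation, starting from single nodes. To find the triples produced by a move, scan the events in order. Store only the attainable pairs consisting of the partial join of the $d_\sigma$ and the partial join of their yields. This takes time polynomial in $N$, $|\mathcal F|$ and the input length. There are at most $N|\mathcal F|$ deletions. Recording one derivation for each triple gives the supervisor within the same bound. ∎
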